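# Variable selection with false discovery rate control beyond the variance inflation barrier

Claude

*Autonomous unpublished manuscript*

**Abstract** In a Gaussian linear model with fixed design, the Benjamini–Hochberg procedure and the knockoff filter recover the active variables only when their coefficients are large relative to their full-model standard errors. This study asks how much of that requirement is due to false discovery rate (FDR) control itself. Let $s$ variables be active, and let the noise variance be known. We prove that a procedure with FDR at most $\alpha$ for all coefficient vectors can be consistent at $\beta$ only if, for each fixed $\theta>\alpha$, $\|\beta\|^2/\sqrt s$ dominates the $\lceil\theta s\rceil$-th largest eigenvalue of the full-model covariance matrix of the active coefficient estimates. Conversely, a quadratic test attached to the adaptive LASSO, or to any other estimator, controls the FDR in finite samples for every design. It is consistent when the same condition holds for some $\theta<\alpha$, provided that the estimator is accurate and the direction of $\beta$ avoids an exponentially small set. This test may take exponential time. For the directional FDR, we obtain a polynomial-time test and a criterion based on a trimmed Frobenius norm, with no exceptional set and a factor-two gap in the trimming fraction. For independent Gaussian predictors and sufficiently strong, sparse, generic signals, FDR control and consistency are compatible up to $p\approx n+\alpha s$, whereas directional control at a level below $1/2$ stops at $p=n$.

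**Keywords** variable selection, false discovery rate, adaptive LASSO, collinearity, lower bound

**MSC(2020)** 62J15, 62J05, 62C20

## 1 Introduction

Consider the linear regression model

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$

where $X$ is an arbitrary fixed $n\times p$ matrix. Write $\mathcal A=\{j:\beta_j\ne0\}$ and $s=|\mathcal A|$. Penalized estimators such as the LASSO [23] and the adaptive LASSO [27] can recover $\mathcal A$ when $\beta$ is sparse and its nonzero entries are large. Accurate sparse estimation is possible even when $X^{\mathrm T}X$ is singular [5]. These results do not limit the selection errors when $\beta$ is dense or weak.

Control of the false discovery rate (FDR) [7] provides such protection. For designs of full column rank, finite-sample control for every $\beta$ is available from the Benjamini–Yekutieli correction [8], the knockoff filter [3] and conditional calibration [11]. Guarantees for $p>n$ have used sparsity or successful screening [4, 14, 25], or a known distribution of the predictors [9]. Luo et al. [18] estimate the FDR of an arbitrary selector conservatively, and Sengupta and Janson [22] use sparsity to weight the Benjamini–Hochberg (BH) procedure. On the negative side, Li and Fithian [16] identify designs on which knockoffs fail. Sharp limits for all procedures are known in the sequence model [1].

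Zhang et al. [26] linked the adaptive LASSO to the BH procedure for fixed $p$. They proved asymptotic FDR control when $C=\lim X^{\mathrm T}X/n$ is diagonal, and left general dependence and the case $p>n$ open. They also found that their testing-based estimator of $\beta_{\mathcal A}$ has asymptotic covariance $\sigma^2C_{11\cdot2}^{-1}$, instead of the oracle covariance $\sigma^2C_{11}^{-1}$. Here block 1 corresponds to $\mathcal A$, and $C_{11\cdot2}=C_{11}-C_{12}C_{22}^{-1}C_{21}$. This variance inflation can be arbitrarily large, and it is typically infinite when $p>n$. We ask how much of it an FDR-controlling procedure must pay.

Let $\nu_1\ge\dots\ge\nu_s$ be the eigenvalues of the finite-sample version of $\sigma^2C_{11\cdot2}^{-1}/n$, with infinite values allowed. For $0<\theta\le1$, define

$$\Theta_\theta(\beta)=\frac{\|\beta\|^2}{\sqrt s\;\nu_{\lceil\theta s\rceil}}.\tag{1.2}$$

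Call a procedure *consistent* if its expected proportions of false and of missed discoveries tend to zero. For known $\sigma$, we prove the following.

- If a procedure has FDR at most $\alpha$ for all coefficient vectors and is consistent at $\beta$, then $\Theta_\theta(\beta)\to\infty$ for every $\theta\in(\alpha,1]$ (Theorem 2.3).
- Any estimator can be given finite-sample FDR control for every $X$ and $\beta$ (Theorem 2.1). The resulting procedure is consistent if $\Theta_\theta(\beta)\to\infty$ for a chosen $\theta<\alpha$, the estimator is accurate, and the direction of $\beta_{\mathcal A}$ avoids an exponentially small set (Theorem 2.2).

Thus an FDR procedure can ignore almost $\alpha s$ of the worst directions of $C_{11\cdot2}^{-1}$, and it pays only $1/\sqrt s$ times the variance that remains. To our knowledge, no such characterization has been available for general designs.

Our tools have earlier sources. We split the response by adding noise, as in [21]. Estimating a loss more accurately than the parameter is the basis of honest confidence balls [15, 20]. Error counts are bounded through intersection hypotheses in [6, 12], and groups of collinear variables are tested in [19]. Our lower bound combines the second-moment method [13] with the edge walk of Lovett and Meka [17] from discrepancy theory.

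Section 2 treats the FDR. Section 3 treats the directional FDR, including unknown $\sigma$. Section 4 applies the results to the adaptive LASSO and to Gaussian designs, and Section 5 concludes.

## 2 Variable selection with FDR control for arbitrary designs

### 2.1 Motivation

The variance $\sigma^2$ is known until Subsection 3.2. For a possibly randomized selection $\hat{\mathcal A}$, let

$$\mathrm{FDP}=\frac{|\hat{\mathcal A}\setminus\mathcal A|}{|\hat{\mathcal A}|\vee1},\qquad \mathrm{FNP}=\frac{|\mathcal A\setminus\hat{\mathcal A}|}{s\vee1},\qquad \mathcal R(\beta)=\mathrm E_\beta(\mathrm{FDP}+\mathrm{FNP}).$$

The risk $\mathcal R$ is the one used in [1, 2], and consistency means $\mathcal R(\beta)\to0$ along a sequence of models. A procedure has *level* $\alpha\in(0,1)$ if $\mathrm E_\beta\mathrm{FDP}\le\alpha$ for every $\beta\in\mathbb R^p$. When several vectors give the same $X\beta$, the inequality must hold for each of them. Statements about power assume $s\ge1$.

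For nonempty $T\subset\{1,\dots,p\}$, let $P_{-T}$ project onto the span of the columns outside $T$. The information matrix for $\beta_T$ in the full model is $G_T=\sigma^{-2}X_T^{\mathrm T}(I-P_{-T})X_T$, and

$$v^{\mathrm T}G_Tv=\sigma^{-2}\min\{\|Xu\|^2:u\in\mathbb R^p,\ u_T=v\}.\tag{2.1}$$

Let $\nu_1(T)\ge\dots\ge\nu_{|T|}(T)$ be the reciprocals of the eigenvalues of $G_T$, with $1/0=\infty$. In (1.2), $\nu_k=\nu_k(\mathcal A)$. When $X$ has full column rank, $G_T^{-1}$ is the $T\times T$ block of $\sigma^2(X^{\mathrm T}X)^{-1}$.

We first record the barrier that the usual methods face.

**Proposition 2.1.** *Suppose that $\mathrm P_\beta(j\in\hat{\mathcal A})\le1/2$ whenever $\beta_j=0$. Then, for every $\beta$,*

$$\mathrm P_\beta(j\in\hat{\mathcal A})\le\Phi\big(|\beta_j|\,G_{\{j\}}^{1/2}\big),$$

*where $\Phi$ is the standard normal distribution function.*

*Proof.* Let $u$ attain (2.1) for $T=\{j\}$ and $v=\beta_j$. Apply the Neyman–Pearson lemma to $\beta-u$ against $\beta$. □

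For $\alpha\le1/2$, the hypothesis holds for the BH procedure applied to valid $p$-values, and for the procedures of [8, 11]. It also holds for the knockoff filter, whose null statistics have symmetric signs. These methods can therefore be consistent only if most active coefficients dominate their full-model standard errors.

FDR control does not require evidence about each selected variable separately. Suppose that a sparse estimator proposes $s$ coefficients of size $a$, and that the full-model estimates of these coefficients are uncorrelated with variance $\nu$. If a fraction $\alpha$ of the proposed variables are null, the squared error of the proposal is at least $\alpha sa^2$. Independent data can detect such an error once $sa^2\gg\nu\sqrt s$, which allows $a^2\ll\nu$. The next two lemmas let us apply this idea to any design.

**Lemma 2.1.** *Let $\emptyset\ne T'\subset T$.*

(i) *For $k\le|T'|$, we have $\nu_{k+|T\setminus T'|}(T)\le\nu_k(T')\le\nu_k(T)$.*

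(ii) *Fix $\lambda\in(0,\infty)$, and put $q_T(v)=v_T^{\mathrm T}G_T(I+\lambda G_T)^{-1}v_T$ for $v\in\mathbb R^p$. Then $q_{T'}(v)\le q_T(v)\le\|v_T\|^2/\lambda$.*

*Proof.* For full column rank, (i) is Cauchy's interlacing theorem. In general, replace $X^{\mathrm T}X$ by $X^{\mathrm T}X+tI$ and let $t\downarrow0$. By (2.1), the information matrices converge to $G_T$ and $G_{T'}$, so the inequalities persist.

Diagonalizing $G_T$ and using (2.1) gives

$$q_T(v)=\min_{w}\{w^{\mathrm T}G_Tw+\|w-v_T\|^2/\lambda\}=\min_{u\in\mathbb R^p}\{\|Xu\|^2/\sigma^2+\|u_T-v_T\|^2/\lambda\}.$$

The last expression increases with $T$, and $u=0$ gives the upper bound in (ii). □

**Lemma 2.2.** *Let $u\sim N(m,V)$ and $0<\eta<1$, and define*

$$U_\eta(u,V)=2(\|u\|^2-\operatorname{tr}V)+\{16\log(1/\eta)+1\}\|V\|_F,$$

*where $\|\cdot\|_F$ is the Frobenius norm.*

(i) $\mathrm P(U_\eta<\|m\|^2)\le\eta$.

(ii) *If $M>0$ and $\|m\|^2\le M/6$, then $\mathrm P(U_\eta\ge M)\le2\eta^{-1}\exp\{-M/(32\|V\|_F)\}$.*

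*Proof.* Assume that $f=\|V\|_F>0$, the other case being trivial. Put $\Delta=\|u\|^2-\operatorname{tr}V-\|m\|^2$, and rotate so that $V=\operatorname{diag}(v_i)$. For $|t|=1/(8f)$, we have $|2tv_i|\le1/4$ and

$$\log\mathrm Ee^{t\Delta}=\sum_i\Big\{-\frac12\log(1-2tv_i)-tv_i+\frac{2t^2v_im_i^2}{1-2tv_i}\Big\}\le2t^2f^2+4t^2f\|m\|^2=\frac1{32}+\frac{|t|\|m\|^2}2.$$

By Markov's inequality, each of $\Delta$ and $-\Delta$ exceeds $\|m\|^2/2+(8x+1/4)f$ with probability at most $e^{-x}$. Use the lower tail with $x=\log(1/\eta)$ for (i). Use the upper tail with $x=M/(32f)-\log(1/\eta)-1/8$ for (ii). □

### 2.2 The selection procedure

Fix $\eta\in(0,\alpha/5)$ and $\gamma\in(0,1)$. A superscript $+$ denotes the Moore–Penrose inverse. The *spectral selection procedure* has four steps.

- Draw an independent $\xi\sim N(0,I_n)$, and form
$$Y'=Y+\sigma\sqrt{\gamma/(1-\gamma)}\,\xi,\qquad Y''=Y-\sigma\sqrt{(1-\gamma)/\gamma}\,\xi.$$
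- Compute any estimate $b$ of $\beta$ from $(X,Y')$, such as the adaptive LASSO. Let $R$ be its support and $r=|R|$. If $r=0$, select nothing.
- Put $k=\lceil(\alpha-4\eta)r\rceil$ and $\lambda=\nu_k(R)$. If $\lambda=\infty$, select nothing. Otherwise, with this $\lambda$, compute
$$M=\min\{q_T(b):T\subset R,\ |T|>(\alpha-\eta)r\}.$$
- Put $B=G_R(I+\lambda G_R)^{-1}$ and
$$z=\sigma^{-2}G_R^+X_R^{\mathrm T}(I-P_{-R})Y'',\qquad u=B^{1/2}(z-b_R),\qquad V=BG_R^+/\gamma.$$
Select $\hat{\mathcal A}=R$ if $U_\eta(u,V)<M$, and select nothing otherwise.

**Theorem 2.1.** *For all $n$, $p$, $X$ and $\beta$, and every choice of the estimator $b$, the spectral procedure satisfies $\mathrm P_\beta(\mathrm{FDP}>\alpha-\eta)\le\eta$. In particular, it has level $\alpha$.*

*Proof.* The vectors $Y'$ and $Y''$ are independent, and $Y''\sim N(X\beta,\sigma^2I/\gamma)$. Condition on $Y'$. Then $z\sim N(G_R^+G_R\beta_R,G_R^+/\gamma)$. Since $B^{1/2}G_R^+G_R=B^{1/2}$,

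$$u\sim N(m,V),\qquad\|m\|^2=q_R(\beta-b).\tag{2.2}$$

The FDP can exceed $\alpha-\eta$ only if $T=R\setminus\mathcal A$ has more than $(\alpha-\eta)r$ elements. In that case, Lemma 2.1(ii) gives

$$\|m\|^2\ge q_T(\beta-b)=q_T(b)\ge M.$$

Selecting $R$ then requires $U_\eta<\|m\|^2$, which has probability at most $\eta$ by Lemma 2.2(i). □

### 2.3 Theoretical properties and optimality

The estimator $b$ affects only the power. We use the accuracy condition

$$|R\,\triangle\,\mathcal A|\le\delta s,\qquad\|b-\beta\|^2\le\delta\|\beta\|^2.\tag{2.3}$$

**Theorem 2.2.** *For every $L>0$, there are $\delta,c>0$, depending only on $\eta$ and $L$, with the following property. For every $X$ and $\mathcal A$, there is a cone $\mathcal N\subset\mathbb R^{\mathcal A}$, occupying at most a fraction $e^{-Ls}$ of the unit sphere, such that*

$$\mathrm P_\beta(\hat{\mathcal A}\ne R\mid Y')\le2\eta^{-1}\exp\{-c\gamma\,\Theta_{\alpha-5\eta}(\beta)\}$$

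*whenever $\beta$ has support $\mathcal A$, $\beta_{\mathcal A}\notin\mathcal N$ and (2.3) holds.*

*Hence the procedure is consistent along any sequence for which $\beta_{\mathcal A}\notin\mathcal N$, $\gamma\Theta_{\alpha-5\eta}(\beta)\to\infty$, and (2.3) holds with probability tending to one for every fixed $\delta>0$.*

*Proof.* We first construct $\mathcal N$. Let $l=\lceil\eta s\rceil$. For each $T\subset\mathcal A$ with $|T|\ge l$, let $\Pi_T$ project onto $l$ orthonormal eigenvectors of $G_T$ with the largest eigenvalues. Define

$$\mathcal N=\{v\in\mathbb R^{\mathcal A}:\|\Pi_Tv_T\|^2<c_0\|v\|^2\text{ for some such }T\},$$

where $0<c_0<\eta/(2e)$. For $g\sim N(0,I_s)$, the direction of $g$ is independent of its norm, and $\mathrm P(\|g\|^2\le2s)\ge1/2$. The Chernoff bound $\mathrm P(\chi_l^2\le tl)\le(et)^{l/2}$ therefore gives

$$\mathrm P(g\in\mathcal N)\le2\cdot2^s\,\mathrm P(\chi_l^2\le2c_0s)\le2^{s+1}(2ec_0/\eta)^{\eta s/2}.$$

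Choose $c_0=c_0(\eta,L)$ so that this is at most $e^{-Ls}$ for all $s\ge1$, and put $\delta=\min(\eta/2,c_0/48)$.

Now suppose that $\beta_{\mathcal A}\notin\mathcal N$ and that (2.3) holds, so that $|r-s|\le\delta s$. Put $k_*=\lceil(\alpha-5\eta)s\rceil$. We may assume $\nu_{k_*}(\mathcal A)<\infty$, since otherwise the asserted bound exceeds one. Because

$$(\alpha-4\eta)r\ge(\alpha-5\eta)s+|R\setminus\mathcal A|,$$

we have $k\ge k_*+|R\setminus\mathcal A|$. Also $k_*\le|R\cap\mathcal A|$. Two applications of Lemma 2.1(i) give

$$\lambda=\nu_k(R)\le\nu_{k_*}(R\cap\mathcal A)\le\nu_{k_*}(\mathcal A).\tag{2.4}$$

Next we bound $M$. Take $T\subset R$ with $|T|>(\alpha-\eta)r$, and put $T'=T\cap\mathcal A$. Then

$$|T'|-k+1>3\eta r-\delta s\ge\eta s,$$

so $|T'|-k+1\ge l$. Since $\nu_k(T')\le\nu_k(R)=\lambda$, the $l$ largest eigenvalues of $G_{T'}$ are at least $1/\lambda$. It follows that

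$$q_T(b)\ge q_{T'}(b)\ge\frac{\|\Pi_{T'}b_{T'}\|^2}{2\lambda}\ge\frac{(\sqrt{c_0}-\sqrt\delta)^2\|\beta\|^2}{2\lambda}\ge\frac{c_0\|\beta\|^2}{8\lambda}.$$

Thus $M\ge c_0\|\beta\|^2/(8\lambda)$.

By (2.2) and Lemma 2.1(ii), $\|m\|^2\le\delta\|\beta\|^2/\lambda\le M/6$. The eigenvalues of $V$ lie in $[0,1/\gamma]$, so $\|V\|_F\le\sqrt{2s}/\gamma$. Lemma 2.2(ii) and (2.4) give the bound with $c=c_0/(256\sqrt2)$. Consistency follows because $\hat{\mathcal A}=R$ with probability tending to one and $|R\triangle\mathcal A|=o_P(s)$. □

The converse rests on a comparison between $\beta$ and a random coefficient vector.

**Lemma 2.3.** *Let $\beta'$ be a random vector, and put $Z=\{j\in\mathcal A:\beta'_j=0\}$. Let $Q$ be the marginal law of $X\beta'+\varepsilon$, with $\varepsilon$ independent of $\beta'$. Suppose that $\mathrm E|Z|\ge\zeta s$ and that the Kullback–Leibler divergence satisfies $\mathrm{KL}(Q\|\mathrm P_\beta)\le K$. Then every procedure of level $\alpha$ has*

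$$\mathcal R(\beta)\ge\zeta-\alpha-\sqrt{K/2}.$$

*If $\zeta>\alpha$, it also has $\mathcal R(\beta)\ge\exp\{-(K+\log2)/(\zeta-\alpha)\}$.*

*Proof.* Compute FDP and FNP relative to $\beta$, and let $\ell=\min(1,\mathrm{FDP}+\mathrm{FNP})$. If $J=\hat{\mathcal A}\cap\mathcal A$ is nonempty, the false discovery proportion relative to $\beta'$ is at least

$$\frac{|J\cap Z|}{|J|}(1-\mathrm{FDP})\ge\frac{|J\cap Z|}s-\mathrm{FDP}\ge\frac{|Z|}s-\mathrm{FNP}-\mathrm{FDP}.$$

If $J$ is empty, then $\ell=1$. In both cases, that proportion is at least $|Z|/s-\ell$. Averaging the level constraint over $\beta'$ gives $\mathrm E_Q\ell\ge\zeta-\alpha$.

By data processing, the divergence between Bernoulli laws with means $x=\mathrm E_Q\ell$ and $y=\mathrm E_\beta\ell$ is at most $K$. This divergence is at least $2(x-y)^2$, and also at least $x\log(1/y)-\log2$. Since $y\le\mathcal R(\beta)$, both claims follow. □

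**Theorem 2.3.** *For every $X$, every procedure of level $\alpha$, every $\beta\ne0$ and every $\theta\in(0,1]$,*

$$\mathcal R(\beta)\ge\theta-\alpha-3\,\Theta_\theta(\beta)^{1/3}.$$

*Moreover, if $\theta>\alpha$ and $\Theta_\theta(\beta)\le A$, then $\mathcal R(\beta)$ is at least a positive constant depending only on $\theta-\alpha$ and $A$. Hence consistency requires $\Theta_\theta(\beta)\to\infty$.*

*Proof.* Put $k=\lceil\theta s\rceil$, $\nu=\nu_k(\mathcal A)$, $G=G_{\mathcal A}$ and $a=\|\beta\|/\sqrt s$. Let $W$ be spanned by $k$ orthonormal eigenvectors of $G$ with the smallest eigenvalues. Then $\|Gv\|\le\|v\|/\nu$ for $v\in W$. Fix $\omega>0$, and set $H=a/\omega$ and $t=a^2/\omega^2$.

*Step 1: the perturbation.* We construct a process $v(\tau)\in W$ with $v(0)=0$. Coordinate $j$ is frozen as soon as $\beta_j+v_j(\tau)=0$ or $|\beta_j+v_j(\tau)|\ge H$, which may happen at time zero. Between freezing times, the process moves as a standard Brownian motion along the subspace of $W$ on which the frozen coordinates vanish. There are at most $s$ freezing times.

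Thus $dv(\tau)=\Pi(\tau)\,d\mathsf B(\tau)$ for a standard Brownian motion $\mathsf B$ and orthogonal projections $\Pi(\tau)$. If $F(\tau)$ is the frozen set, then $k-|F(\tau)|\le\operatorname{rank}\Pi(\tau)\le k$. Write $v=v(t)$. The exponential supermartingale gives

$$\mathrm E\exp(h^{\mathrm T}v)\le\exp(t\|h\|^2/2)\qquad\text{for all }h\in\mathbb R^{\mathcal A}.\tag{2.5}$$

Define $\beta'_{\mathcal A}=\beta_{\mathcal A}+v$ and $\beta'_{\mathcal A^c}=-X_{\mathcal A^c}^+X_{\mathcal A}v$. Then

$$X(\beta'-\beta)=(I-P_{-\mathcal A})X_{\mathcal A}v.\tag{2.6}$$

*Step 2: many coefficients vanish.* Each $\beta_j+v_j(\tau)$ stops before it can change sign. Its absolute value is therefore a bounded martingale with mean $|\beta_j|$. By Markov's inequality, the expected number of $j\in\mathcal A$ with $|\beta'_j|\ge H$ is at most $\|\beta\|_1/H\le\omega s$.

If $|\beta_j|<H$, then $\mathrm Ev_j^2\le\mathrm E(\beta_j')^2\le H|\beta_j|$. Otherwise $v_j=0$. By the Itô isometry,

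$$t\{k-\mathrm E|F(t)|\}\le\mathrm E\int_0^t\operatorname{rank}\Pi(\tau)\,d\tau=\mathrm E\|v\|^2\le H\|\beta\|_1\le t\omega s.$$

Hence $\mathrm E|F(t)|\ge k-\omega s$. Subtracting the coordinates frozen away from zero gives

$$\mathrm E|Z|\ge(\theta-2\omega)s.\tag{2.7}$$

*Step 3: the perturbation is hard to detect.* Let $x=t/\nu$. We claim that $\mathrm{KL}(Q\|\mathrm P_\beta)\le kx^2$. For $x\ge1/2$, convexity of the divergence and (2.6) give

$$\mathrm{KL}(Q\|\mathrm P_\beta)\le\tfrac12\mathrm E\,v^{\mathrm T}Gv\le kx/2\le kx^2.$$

For $x<1/2$, let $\tilde v$ be an independent copy of $v$, and let $g$ be an independent standard normal vector in $W$. By (2.6) and two applications of (2.5),

$$\begin{aligned}\mathrm E_\beta\Big(\frac{dQ}{d\mathrm P_\beta}\Big)^2&=\mathrm E\exp(v^{\mathrm T}G\tilde v)\le\mathrm E\exp\Big(\frac{t\|\tilde v\|^2}{2\nu^2}\Big)=\mathrm E\exp\Big(\frac{\sqrt t\,g^{\mathrm T}\tilde v}{\nu}\Big)\\&\le\mathrm E\exp(x^2\|g\|^2/2)=(1-x^2)^{-k/2}\le e^{kx^2}.\end{aligned}$$

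The divergence is at most the logarithm of the left side, which proves the claim.

Since $kx^2\le\Theta_\theta^2/\omega^4$, Lemma 2.3 and (2.7) yield $\mathcal R(\beta)\ge\theta-\alpha-2\omega-\Theta_\theta/\omega^2$. Take $\omega=\Theta_\theta^{1/3}$, or let $\omega\downarrow0$ if $\Theta_\theta=0$. For the second assertion, take $\omega=(\theta-\alpha)/4$ and use the second bound of Lemma 2.3. □

**Remark 2.1.** Since $\eta$ is arbitrary, the necessary and sufficient conditions meet at the eigenvalue of rank $\alpha s$. If $\Theta_{\alpha-5\eta}\to\infty$, one may let $\gamma\to0$ slowly, so that $b$ is computed at noise variance $\{1+o(1)\}\sigma^2$. Theorem 2.3 also limits power alone, because $\mathrm E_\beta\mathrm{FNP}\ge\mathcal R(\beta)-\alpha$.

**Remark 2.2.** Some exceptional directions are unavoidable. Let $X^{\mathrm T}X=n(I-\mathbf1\mathbf1^{\mathrm T}/p)$, so that the columns sum to zero. No coefficient is estimable, but $\nu_k=\sigma^2/n$ for $k\ge2$, and Theorem 2.2 is informative once $(\alpha-5\eta)s>1$. However, if all active coefficients equal $a$, then $\beta-a\mathbf1$ gives the same law and vanishes on $\mathcal A$. Lemma 2.3 then gives $\mathcal R(\beta)\ge1-\alpha$ for every $a\neq0$.

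## 3 Variable selection with directional FDR control

A procedure now reports a sign for each selected variable. A discovery is true only if $\beta_j$ is nonzero and has the reported sign. Define FDP, FNP and the risk $\mathcal R^{\rm dir}$ with this meaning of a true discovery. A procedure has *directional level* $\alpha$ if its expected FDP is at most $\alpha$ for all $\beta$. It then also has level $\alpha$ in the sense of Section 2.

Lemma 2.3 remains valid with $Z=\{j\in\mathcal A:\beta_j\beta'_j\le0\}$. In its proof, take $J$ to be the set of true discoveries relative to $\beta$.

### 3.1 Known noise variance

Let $\Sigma=\sigma^2(X^{\mathrm T}X)^+$. Let $\mathcal E$ be the set of estimable coordinates, namely those that vanish on the kernel of $X$. For $0<\theta<1$, define

$$F_T=\Big(\sum_{j,k\in T}\frac{\Sigma_{jk}^2}{\beta_j^2\beta_k^2}\Big)^{1/2},\qquad\Psi_\theta(\beta)=\max\Big\{\frac s{F_T}:T\subset\mathcal A\cap\mathcal E,\ |T|\ge(1-\theta)s\Big\},\tag{3.1}$$

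with $\Psi_\theta=0$ if there is no such $T$. If $\mathcal A\subset\mathcal E$, $\Sigma_{\mathcal{AA}}=\nu I$ and all active coefficients have size $a$, then both $\Psi_\theta$ and $\Theta_\theta$ have order $a^2\sqrt s/\nu$.

The *directional selection procedure* has three steps.

- Obtain $Y'$, $Y''$, $b$, $R$ and $r$ as in Subsection 2.2.
- Choose $w\in[0,1]^R$ to minimize $\sum_{j,k\in R}w_jw_k\Sigma_{jk}^2/(b_j^2b_k^2)$, subject to $w_j=0$ for $j\notin\mathcal E$ and $\sum_{j\in R}(1-w_j)\le(\alpha-2\eta)r$. If this is infeasible, select nothing.
- Put $D=\operatorname{diag}(w_j/b_j^2)$, $u=D^{1/2}(X^+Y''-b)_R$ and $V=D^{1/2}\Sigma_{RR}D^{1/2}/\gamma$. If $U_\eta(u,V)<\eta r$, select $R$ with the signs of $b$. Otherwise select nothing.

By the Schur product theorem, the second step is a convex quadratic program. Given $b$, the procedure therefore runs in polynomial time. The relevant accuracy condition is

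$$|\mathcal A\setminus R|+\sum_{j\in R}(\beta_j/b_j-1)^2\le\delta s.\tag{3.2}$$

Each false or wrongly signed selection contributes at least one to this sum.

**Theorem 3.1.** *For every $X$ and every estimator $b$, the procedure has directional level $\alpha$. For every $\beta\ne0$, on the event (3.2) with $\delta=\eta/12$,*

$$\mathrm P_\beta(\hat{\mathcal A}\ne R\mid Y')\le2\eta^{-1}\exp\{-\eta\gamma\,\Psi_{\alpha-5\eta}(\beta)/256\}.$$

*Proof.* Given $Y'$, we have $u\sim N(m,V)$ with $\|m\|^2=\sum_{j\in R}w_j(\beta_j/b_j-1)^2$. If more than $(\alpha-\eta)r$ of the proposed signs are wrong, their weights sum to more than $\eta r$. Then $\|m\|^2>\eta r$, and Lemma 2.2(i) shows that $R$ is selected with probability at most $\eta$. This proves the level.

Now assume (3.2) and $\Psi=\Psi_{\alpha-5\eta}(\beta)>0$. Then $r\ge(1-\delta)s\ge s/2$, and so $\|m\|^2\le\delta s\le\eta r/6$. Let $T$ attain the maximum in (3.1), and put

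$$T_0=\{j\in T\cap R:|\beta_j/b_j-1|<1\}.$$

We have $|R\setminus T_0|\le(\alpha-5\eta+\delta)s\le(\alpha-2\eta)r$, so the indicator of $T_0$ is a feasible weight vector. On $T_0$ we have $|\beta_j|\le2|b_j|$. The objective of the quadratic program is $\gamma^2\|V\|_F^2$, so

$$\gamma\|V\|_F\le4F_T=4s/\Psi.$$

Apply Lemma 2.2(ii) with $M=\eta r\ge\eta s/2$. □

**Theorem 3.2.** *For every $X$, every procedure of directional level $\alpha$, every $\beta\ne0$ and every $\theta\in(0,1)$,*

$$\mathcal R^{\rm dir}(\beta)\ge\theta/2-\alpha-2\,\Psi_\theta(\beta)^{1/5}.$$

*Moreover, consistency requires $\Psi_\theta(\beta)\to\infty$ for every $\theta\in(2\alpha,1)$.*

*Proof.* Fix $\omega\in(0,1)$ and put $\kappa=\Psi_\theta(\beta)/\omega^4$. Let $\mathcal K$ be the convex set of positive semidefinite $p\times p$ matrices $\Lambda$ with $\|X\Lambda X^{\mathrm T}\|_F\le\kappa\sigma^2$. For $w\in[0,1]^{\mathcal A}$, define

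$$g(\Lambda,w)=\sum_{j\in\mathcal A}\big(1-w_j+w_j\omega^3\Lambda_{jj}/\beta_j^2\big).$$

We claim that $\sup_{\Lambda\in\mathcal K}g(\Lambda,w)\ge(1-\omega)\theta s$ for every $w$. Put $T=\{j:w_j\ge\omega\}$. There are three cases.

- If $|T|<(1-\theta)s$, take $\Lambda=0$.
- If $T\not\subset\mathcal E$, take a large multiple of the projection onto the kernel of $X$.
- Otherwise $F_T\ge s/\Psi_\theta$. Let $D_T$ be diagonal, with entries $\beta_j^{-2}$ on $T$ and zero elsewhere, and take $\Lambda=\kappa\Sigma D_T\Sigma/F_T$. Since $X\Sigma^{1/2}/\sigma$ is a partial isometry and $\|\Sigma^{1/2}D_T\Sigma^{1/2}\|_F=F_T$, we have $\Lambda\in\mathcal K$. Also $g(\Lambda,w)\ge\omega^4\operatorname{tr}(D_T\Lambda)=\omega^4\kappa F_T\ge s$.

This proves the claim. The function $g$ is affine in each argument, and $w$ ranges over a compact convex set. As $(1-\omega)\theta>\theta-\omega$, the minimax theorem provides a single $\Lambda\in\mathcal K$ with

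$$\min_wg(\Lambda,w)=\sum_{j\in\mathcal A}x_j\ge(\theta-\omega)s,\qquad x_j=\min(1,\omega^3\Lambda_{jj}/\beta_j^2).$$

Let $\beta'\sim N(\beta,\Lambda)$. If $x_j\ge\omega$, then $|\beta_j|\le\omega\Lambda_{jj}^{1/2}$, and $\mathrm P(\beta_j\beta'_j\le0)\ge\Phi(-\omega)\ge(1-\omega)/2$. For every $j$, this probability is therefore at least $(x_j-\omega)/2$. Thus $\mathrm E|Z|\ge(\theta/2-\omega)s$.

The marginal law is $Q=N(X\beta,\sigma^2I+X\Lambda X^{\mathrm T})$. If $e_i$ are the eigenvalues of $X\Lambda X^{\mathrm T}/\sigma^2$, then

$$\mathrm{KL}(Q\|\mathrm P_\beta)=\frac12\sum_i\{e_i-\log(1+e_i)\}\le\kappa^2/4.$$

Lemma 2.3 gives $\mathcal R^{\rm dir}(\beta)\ge\theta/2-\alpha-\omega-\Psi_\theta/\omega^4$. Take $\omega=\Psi_\theta^{1/5}$ if $0<\Psi_\theta<1$, and let $\omega\downarrow0$ if $\Psi_\theta=0$. The asserted inequality is trivial if $\Psi_\theta\ge1$. For the last statement, fix $\omega<\theta/2-\alpha$ and use the second bound of Lemma 2.3. □

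**Remark 3.1.** Neither theorem has an exceptional set. The sufficient condition trims a fraction below $\alpha$ of the active variables, and the necessary condition trims a fraction above $2\alpha$. We do not close this gap.

### 3.2 Unknown noise variance

Let $X$ have full column rank and $d=n-p\ge1$, as in [26]. The directional level must now hold for all $(\beta,\sigma)$. Define $\Psi^*_\theta$ by replacing $F_T$ in (3.1) with

$$F_T+d^{-1/2}\sum_{j\in T}\Sigma_{jj}/\beta_j^2.$$

Let $\tilde\beta$ be the least squares estimate and $\hat\sigma^2$ the residual mean square, and put $\hat\Sigma=\hat\sigma^2(X^{\mathrm T}X)^{-1}$. The law of $\rho=(\sigma^2-\hat\sigma^2)/(\sigma^2+\hat\sigma^2)$ depends only on $d$. Let $\rho_0<1$ be the $(1-\eta/3)$-quantile of $|\rho|$. Chebyshev's inequality gives $\rho_0\le\{6/(\eta d)\}^{1/2}$. We modify the directional procedure as follows.

- Draw an independent $\xi\sim N(0,I_p)$. Put $z'=\tilde\beta+\hat\Sigma^{1/2}\xi$ and $z=\tilde\beta-\hat\Sigma^{1/2}\xi$, and compute $b$ from $(X,z',\hat\sigma)$.
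- With $D$ as before, put $u=D^{1/2}(z-b)_R$ and $V=2D^{1/2}\hat\Sigma_{RR}D^{1/2}$. Choose $w$, under the same constraints, to minimize the convex function $\|V\|_F+d^{-1/2}\operatorname{tr}V$.
- Select $R$ with the signs of $b$ if $U^*<\eta r$, where
$$U^*=4\Big[\|u\|^2-\operatorname{tr}V+\{16\log(3/\eta)+1\}\|V\|_F+\Big\{\rho_0+\frac{\rho_0^2\log(6p/\eta)}{1-\rho_0}\Big\}\operatorname{tr}V\Big].$$

**Theorem 3.3.** (i) *This procedure has directional level $\alpha$ for all $(\beta,\sigma)$.*

(ii) *It is consistent if $d\to\infty$, $d\ge\log^2p$, $\Psi^*_{\alpha-5\eta}(\beta)\to\infty$, and the left side of (3.2) is $o_P(s)$.*

(iii) *If $d\to\infty$ and some procedure of directional level $\alpha$ for all $(\beta,\sigma)$ is consistent, then $\Psi^*_\theta(\beta)\to\infty$ for every $\theta\in(2\alpha,1)$.*

*Proof.* (i) Given $\hat\sigma$, both $z$ and $z'$ have covariance $\Sigma+\hat\Sigma=2\hat\Sigma/(1-\rho)$, and their cross-covariance is $\rho$ times this matrix. Hence, given $(z',\hat\sigma)$,

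$$u\sim N(m+\rho e,(1+\rho)V),\qquad m=D^{1/2}(\beta-b)_R,\quad e=D^{1/2}(z'-\beta)_R.$$

By the definition of $\rho_0$ and a union bound over the coordinates of $z'-\beta$, with probability at least $1-2\eta/3$,

$$|\rho|\le\rho_0,\qquad\|e\|^2\le2\log(6p/\eta)\operatorname{tr}V/(1-\rho_0).$$

By Lemma 2.2(i), $\|m+\rho e\|^2\le U_{\eta/3}(u,(1+\rho)V)$ except with probability $\eta/3$. When all three inequalities hold,

$$\|m\|^2\le2\|m+\rho e\|^2+2\rho^2\|e\|^2\le U^*.$$

The level follows as in Theorem 3.1.

(ii) The feasible weights in the proof of Theorem 3.1 give $\|V\|_F+d^{-1/2}\operatorname{tr}V=o_P(s)$. We also have $\|m\|^2=o_P(s)$, $\rho=O_P(d^{-1/2})$ and $\|e\|^2=O_P\{\log(2p)\operatorname{tr}V\}$. Since $d\ge\log^2p$, the conditional mean and standard deviation of $\|u\|^2-\operatorname{tr}V$ are $o_P(s)$. So are the other terms of $U^*$. Thus $R$ is selected with probability tending to one.

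(iii) Suppose that $\Psi^*_\theta\le A$ along a subsequence. Fix $0<\omega<\theta/2-\alpha$, and put $\kappa=A/\omega^4$ and $h=\kappa/\sqrt d$. Eventually $h\le1/2$.

Repeat the proof of Theorem 3.2 with $\Lambda+h\Sigma$ in place of $\Lambda$ in $g$ and in the law of $\beta'$. The third case now gives

$$g\ge\omega^4\kappa\Big(F_T+d^{-1/2}\sum_{j\in T}\Sigma_{jj}/\beta_j^2\Big)\ge s,$$

so again $\mathrm E|Z|\ge(\theta/2-\omega)s$. Generate the response from $\beta'$ with noise variance $(1-h)\sigma^2$, at which the procedure is also valid. Its marginal covariance is

$$\sigma^2\{I-h(I-XX^+)\}+X\Lambda X^{\mathrm T}.$$

The divergence from $\mathrm P_\beta$ is at most $dh^2/2+\kappa^2/4\le\kappa^2$. The proof of Lemma 2.3 then bounds the risk away from zero, a contradiction. □

## 4 Applications

First take the setting of [26] with known $\sigma$: both $p$ and $\beta\ne0$ are fixed, and $X^{\mathrm T}X/n$ tends to a positive definite matrix $C$. Use the adaptive LASSO, tuned as in [27], in the directional procedure. By its oracle property, $\mathrm P(R=\mathcal A)\to1$ and $b\to\beta$ in probability. Since $\Psi_\theta$ has order $n$, Theorem 3.1 gives $\mathrm P(\hat{\mathcal A}=\mathcal A)\to1$. Least squares on $\hat{\mathcal A}$, using $Y$, therefore has the oracle covariance $\sigma^2C_{11}^{-1}$. At the same time, the FDR is at most $\alpha$ for every $n$ and $\beta$, whether or not $C$ is diagonal.

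Next let $X$ have independent $N(0,1)$ entries, still with known $\sigma$. Let the active coefficients have fixed positions and signs, and magnitudes that are independent, uniform on $[a,2a]$ and independent of $X$. Put $\mu=\sqrt n\,a/\sigma$ and $d=n-p$, which may be negative. Assume that

$$s\to\infty,\qquad n\ge C_0s\log(2ep/s),\qquad\mu^2/\log(2ep/s)\to\infty,\tag{4.1}$$

where $C_0$ is a sufficiently large absolute constant. Levels are required for each realized $X$ and all $\beta\in\mathbb R^p$. Risks are averaged over $X$ and the active coefficients.

**Theorem 4.1.** *Assume (4.1), and fix $0<\alpha_-<\alpha<\alpha_+<1$.*

(i) *If $p-n\ge\alpha_+s$, every procedure of level $\alpha$ has risk at least $\alpha_+-\alpha$, however large $\mu$ is.*

(ii) *If $p-n\le\alpha_-s$, a consistent procedure of level $\alpha$ exists if and only if*

$$\mu^2\sqrt s\,(n-p+s)/n\to\infty.\tag{4.2}$$

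(iii) *If $p>n$, every procedure of directional level $\alpha$ has directional risk at least $1/2-\alpha$. If $d\ge4$ and $\mu^2d\sqrt{\min(d,s)}/n\to\infty$, the directional procedure based on a thresholded LASSO is consistent.*

*Proof.* Take $\gamma=1/2$. Under the first two conditions in (4.1), the LASSO $\tilde b$ computed from $Y'$, with penalty level a suitable multiple of $\sigma\{\log(2ep/s)/n\}^{1/2}$, satisfies

$$\|\tilde b-\beta\|^2=O_P\{\sigma^2s\log(2ep/s)/n\};$$

see [5]. By (4.1), this is $o_P(sa^2)$. Put $b_j=\tilde b_j1\{|\tilde b_j|\ge a/2\}$. Every missed active coordinate has $|\tilde b_j-\beta_j|\ge|\beta_j|/2$. Hence $\|b-\beta\|^2\le4\|\tilde b-\beta\|^2$, and the left side of (3.2) is at most $4\|\tilde b-\beta\|^2/a^2$. Thus (2.3) and (3.2) hold with probability tending to one for every $\delta>0$.

The matrix $\sigma^2G_{\mathcal A}$ has the law of $\Gamma^{\mathrm T}\Gamma$, where $\Gamma$ is an $N\times s$ standard normal matrix and $N=\max(d+s,0)$.

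(i) The matrix $G_{\mathcal A}$ has at least $\min(s,p-n)$ zero eigenvalues. So $\Theta_{\alpha_+}=0$, and Theorem 2.3 applies.

(ii) Here $N\ge(1-\alpha_-)s$. Choose $\eta$ with $\theta=\alpha-5\eta>\alpha_-$, and put $k=\lceil\theta s\rceil$. Deleting $k-1$ columns of $\Gamma$ leaves $s-k+1\le(1-c_1)N$ columns for some $c_1>0$ and all large $s$. The smallest singular value of the remaining matrix is at least $\sqrt N-\sqrt{s-k+1}-t$ with probability at least $1-e^{-t^2/2}$ [10]. By interlacing, $\nu_k=O_P(\sigma^2/N)$. Thus (4.2) implies $\Theta_\theta\to\infty$ in probability.

The vector $\beta_{\mathcal A}/a$ is uniform on a unit cube inside the ball of radius $2\sqrt s$, and this ball has volume at most $(8\pi e)^{s/2}$. Taking $L=3$ in Theorem 2.2 gives

$$\mathrm P(\beta_{\mathcal A}\in\mathcal N\mid X)\le e^{-3s}(8\pi e)^{s/2}\to0.$$

The spectral procedure is therefore consistent.

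Conversely, the $\lceil\alpha_+s\rceil$-th smallest eigenvalue of $\Gamma^{\mathrm T}\Gamma$ is at most $\|\Gamma\|_F^2/\{(1-\alpha_+)s\}$. With probability tending to one, this is at most $2N/(1-\alpha_+)$. If (4.2) fails, then along a subsequence $\Theta_{\alpha_+}$ is bounded by a constant with probability tending to one. Theorem 2.3 rules out consistency.

(iii) If $p>n$, almost surely no coordinate is estimable. Apply Theorem 3.2 with $\Psi_\theta=0$ and let $\theta\uparrow1$. If $d\ge4$, the inverse Wishart moment formula [24] gives

$$\mathrm E\|\Sigma_{\mathcal{AA}}\|_F^2=\frac{\sigma^4s(d+s-1)}{d(d-1)(d-3)}.$$

Since $\Psi_\theta\ge sa^2/\|\Sigma_{\mathcal{AA}}\|_F$, the stated condition implies $\Psi_\theta\to\infty$ in probability. Theorem 3.1 applies. □

**Remark 4.1.** For $d\ge0$, we have $\sigma^2G_{\{j\}}\sim\chi^2_{d+1}$. The methods covered by Proposition 2.1 therefore need $\mu^2\gg n/(d+1)$, and they cannot be consistent when $p>n$. At $p=n$ they need $\mu^2\gg n$, whereas (4.2) adds nothing to (4.1) once $s\ge n^{2/3}$. When $d$ and $s$ both have order $n^{2/3}$, they need $\mu^2\gg n^{1/3}$, whereas the polynomial-time procedure needs only $\mu^2\gg\log n$.

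## 5 Conclusion

We have determined how much of the full-model covariance $\sigma^2C_{11\cdot2}^{-1}$ must be paid for FDR control over all coefficient vectors. With known Gaussian noise, an accurate estimator and generic signals, the threshold for the mean squared active coefficient is $\nu_{\lceil\alpha s\rceil}/\sqrt s$, up to an arbitrarily small change in $\alpha$. Directional control is governed instead by a trimmed Frobenius norm. The two error criteria separate when $p>n$: for Gaussian designs, ordinary FDR control remains compatible with consistency for about $\alpha s$ further predictors, while directional control at a level below $1/2$ does not.

Several limitations remain. The spectral procedure uses a known $\sigma$ and minimizes over exponentially many subsets, and the constants in Theorem 2.2 deteriorate exponentially as $\eta\downarrow0$. We do not know whether its threshold can be reached in polynomial time. Both procedures accept or reject a proposed model as a whole, and we have not determined the best attainable power when consistency is impossible.
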